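\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}
\def\bA{\bm{A}} \def\bC{\bm{C}} \def\bD{\bm{D}} \def\bE{\bm{E}}
\def\bG{\bm{G}} \def\bH{\bm{H}} \def\bI{\bm{I}} \def\bM{\bm{M}}
\def\bP{\bm{P}} \def\bQ{\bm{Q}} \def\bR{\bm{R}} \def\bS{\bm{S}}
\def\bU{\bm{U}} \def\bV{\bm{V}} \def\bX{\bm{X}} \def\bY{\bm{Y}}
\def\bZ{\bm{Z}} \def\bPi{\bm{\Pi}} \def\bDel{\bm{\Delta}}
\def\ba{\bm{a}} \def\be{\bm{e}} \def\bh{\bm{h}} \def\bv{\bm{v}}
\def\bw{\bm{w}} \def\bx{\bm{x}} \def\bz{\bm{z}}
\def\mO{\mathcal{O}} \def\mB{\mathcal{B}} \def\mV{\mathcal{V}}
\def\R{\mathbb{R}} \def\St{\mathrm{St}(d,K)}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Computing Local Maximizers of Rotationally Invariant $\ell_1$-Norm Principal Component Analysis}
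\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rotationally invariant $\ell_1$-norm principal component analysis (L1-PCA) seeks a subspace that maximizes the entrywise $\ell_1$-norm of the projected data. Zheng, Wang, and So proved that an extrapolated proximal alternating method for this problem converges linearly, and that its limit is critical if a step size lies below a threshold that depends on that limit. We add a sign-flipping step that leaves the order of the per-iteration cost unchanged. The resulting method converges linearly to a critical point, in a stronger sense, for every data matrix and with no such threshold. If the data have no zero entries, or if one component is sought, the limit is a local maximizer for almost every starting point. In the same cases, a restarted version that uses eigendecompositions stops at an exact local maximizer from every starting point. Its number of steps is polynomial in the dimensions and the dynamic range of the data. Finally, we show that this guarantee is NP-hard to achieve once a single feature may contain zeros.
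\end{abstract}

\section{Introduction}
Principal component analysis (PCA) summarizes a dataset by a low-dimensional subspace. Since it measures variation by squared lengths, a few outliers can determine its output, and a common remedy is to use the $\ell_1$-norm instead \cite{LM}. This paper concerns the formulation
\begin{equation}\label{eq:prob}
\max\left\{f(\bQ):=\|\bQ\bQ^\top\bX\|_1:\ \bQ\in\St\right\},
\end{equation}
where $\bX=[\bx_1,\dots,\bx_n]\in\R^{d\times n}$ holds the samples, $\|\cdot\|_1$ is the entrywise $\ell_1$-norm, and $\St=\{\bQ\in\R^{d\times K}:\bQ^\top\bQ=\bI\}$. The objective depends only on the range of $\bQ$, whence the name \emph{rotationally invariant} L1-PCA.

Most earlier work treats the different objective $\|\bQ^\top\bX\|_1$, which is NP-hard to maximize globally \cite{MKP}. For that objective, Markopoulos et al. \cite{MKCP} proposed a bit-flipping method. They proved that it terminates and estimated the number of flips empirically. Wang, Liu, and So \cite{WLS} proved linear convergence of a proximal alternating method with extrapolation. Later, Yang \cite{Yang} proved finite termination of several alternating methods at first-order points, with step bounds inversely proportional to a data-dependent threshold. These results use the fact that $\|\bQ^\top\bX\|_1$ is a maximum of linear functions, whereas $f$ is a maximum of indefinite quadratics.

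For Problem \eqref{eq:prob}, the best guarantee we know of is \cite[Theorem 1]{ZWS}, due to Zheng, Wang, and So. Their proximal alternating linearized minimization with extrapolation (PALMe) updates a sign matrix $\bP^k$ and a basis $\bQ^k$. Its step sizes $\alpha_k,\beta_k$ and extrapolation parameter $\gamma_k$ must satisfy\footnote{The bound on $\beta_k$ is printed in \cite{ZWS} with $\bP^k$. We use $\bP^{k+1}$, since this is the matrix that enters the step taken with $\beta_k$. For constant $\beta_k$, the printed condition implies the one shown here.}
\begin{equation}\label{eq:old}
\alpha_*\le\alpha_k\le\alpha^*,\qquad
\tfrac32\beta_*+2\|\bX\bP^{k+1}\|\le\beta_k\le\beta^*,\qquad
0\le\gamma_k<\min\Big\{1,\frac{\alpha_*\beta_*}{8\|\bX\|^2}\Big\}
\end{equation}
for positive constants $\alpha_*,\alpha^*,\beta_*,\beta^*$. The iterates then converge linearly to a limiting critical point $(\bP^*,\bQ^*)$ of a two-block reformulation. If, in addition, $\alpha_k\equiv\alpha_*$ is smaller than the modulus of every nonzero entry of $\bX^\top\bQ^*\bQ^{*\top}$, then $\bQ^*$ is critical for Problem \eqref{eq:prob}.

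The last condition can be checked only after the run, and a small $\alpha_*$ forces a small $\gamma_k$ in \eqref{eq:old}. The theorem also gives no explicit bound on the number of iterations. Moreover, the limit need not be a local maximizer. For example, let $\bX=[\bx,-\bx]$ with $\bx=(1,1)^\top$, let $\bQ^0=(1,-1)^\top/\sqrt2$, and let $\bP^0$ be the all-ones matrix. Then PALMe never moves, and $\bQ^0$ is critical although it is a global \emph{minimizer} of $f$.

\subsection{Contribution}
Our first contribution is a variant of PALMe that may flip one additional sign per iteration. For every $\bX$, and with parameters fixed in advance, it converges linearly to a point at which $f$ is differentiable along $\St$ with zero derivative. If $\bX$ has no zero entries, or if $K=1$, this point is a local maximizer for almost every initialization (Theorem \ref{thm:lin}). The same theorem covers the unmodified PALMe. It recovers the result of \cite{ZWS} and adds a regime in which $\alpha_k\ge0$ and $\gamma_k\in[0,1]$ are arbitrary. In that regime, letting $\alpha_k\to0$ always gives a critical limit.

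Our second and main contribution is a worst-case bound. A restarted version of the method terminates for every $\bX$. If $\bX$ has no zero entries, it returns an exact local maximizer, no worse than the starting point, within $\mO(\sqrt K n^4d^3\kappa^4)$ rounds. Here $\kappa$ is the ratio of the largest to the smallest modulus of an entry (Theorem \ref{thm:poly}). The bound holds for every $K$ and every starting point, and it needs no rank, eigengap, or genericity assumption.

Our third contribution shows that zero entries are a real obstruction. For polynomially bounded integer data whose zeros all lie in one row, the same task is NP-hard (Theorem \ref{thm:hard}).

Several ingredients come from earlier work. Single sign flips are used in \cite{MKCP}, which also observes that, for $K=1$, the terminal projections are bounded away from zero. The analogue for Problem \eqref{eq:prob} is more delicate, because a flip may leave the gradient unchanged. Lemma \ref{lem:margin} controls this degeneracy and is the key step of the paper. The proof of linear convergence follows the scheme of \cite{BST}, as do \cite{WLS,ZWS}. The hardness proof shares with \cite{MK,AZ} the idea of encoding a hard problem in a homogeneous function near a degenerate point.

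\subsection{Notation and Definitions}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\be_j$ for the coordinate vectors. Let $\mB(n,d)=\{\pm1\}^{n\times d}$. The map $\sgn$ acts entrywise, with $\sgn(0)=\{\pm1\}$. Zero samples do not affect $f$, and $f$ is constant if $K=d$. We therefore assume that all $\bx_i\ne\bm0$ and that $1\le K\le\min\{n,d-1\}$. Put
\[
r=\min_i\|\bx_i\|>0,\qquad \mu=\min_{i,j}|\be_j^\top\bx_i|\ge0,\qquad \bar f=\sqrt{ndK}\,\|\bX\|.
\]
The Cauchy--Schwarz inequality gives $f\le\bar f$. For $\bP\in\mB(n,d)$ and $\bQ\in\St$, let
\[
\bPi=\bQ\bQ^\top,\qquad \bY=(y_{ij})=\bX^\top\bPi,\qquad
\bA(\bP)=\bX\bP+\bP^\top\bX^\top,\qquad
\bR(\bP,\bQ)=(\bI-\bPi)\bA(\bP)\bQ.
\]
The symbols $\bPi^k,\bPi^*,\bY^*$, and so on refer to $\bQ^k,\bQ^*$ in the same way.

\begin{defi}[Critical and strongly critical points]
A point $\bQ\in\St$ is \emph{critical} if $\bR(\bP,\bQ)=\bm0$ for some $\bP\in\sgn(\bY)$. It is \emph{strongly critical} if this holds for every $\bP\in\sgn(\bY)$.
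\end{defi}

The first notion is the one established in \cite{ZWS}, because $\bR(\bP,\bQ)=\bm0$ says that $\bA(\bP)\bQ$ is normal to $\St$ at $\bQ$.

\subsection{Organization}
Section \ref{sec:alg} describes the algorithms, and Section \ref{sec:conv} analyzes them. Section \ref{sec:hard} proves the hardness result, and Section \ref{sec:conc} concludes. The lemmas are proved in the appendix.

\section{Algorithm Design}\label{sec:alg}
As in \cite{ZWS}, we use the two-block reformulation
\begin{equation}\label{eq:two}
\max\Big\{F(\bP,\bQ):=\sum_{i,j}p_{ij}y_{ij}=\tfrac12\langle\bA(\bP),\bPi\rangle:\ \bP\in\mB(n,d),\ \bQ\in\St\Big\}.
\end{equation}
We have $|F(\bP,\bQ)|\le f(\bQ)$, and $F(\bP,\bQ)=f(\bQ)$ if $\bP\in\sgn(\bY)$. Since $\mB(n,d)$ is discrete, the limiting critical points of \eqref{eq:two} are the pairs with $\bR(\bP,\bQ)=\bm0$. By Ky Fan's maximum principle, $g(\bP):=\max_{\bQ}F(\bP,\bQ)$ is half the sum of the $K$ largest eigenvalues of $\bA(\bP)$, and it is attained at corresponding eigenvectors.

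The matrix $\bR$ is the Riemannian gradient of $F(\bP,\cdot)$. More precisely, for $\bQ,\bQ'\in\St$ and $\bDel=\bQ'-\bQ$,
\begin{equation}\label{eq:taylor}
|F(\bP,\bQ')-F(\bP,\bQ)-\langle\bR(\bP,\bQ),\bDel\rangle|\le\|\bA(\bP)\|\,\|\bDel\|_F^2.
\end{equation}
Indeed, since $\bQ^\top\bDel+\bDel^\top\bQ=-\bDel^\top\bDel$, the expression inside the modulus equals $\frac12\langle\bDel,\bA\bDel\rangle-\frac12\langle\bQ^\top\bA\bQ,\bDel^\top\bDel\rangle$.

For $\bQ'$ near $\bQ$ we have $\sgn(\bY')\subseteq\sgn(\bY)$. At a strongly critical point, \eqref{eq:taylor} thus gives $|f(\bQ')-f(\bQ)|=\mO(\|\bDel\|_F^2)$. In particular, $\bm0$ is a Fr\'echet subgradient there of $-f$ plus the indicator function of $\St$.

To reach such points, we ask when it pays to negate a single entry $p_{ij}$. Doing so changes $F$ by $-2p_{ij}y_{ij}$. It also changes $\bR$ by $-2p_{ij}\bG_{ij}$, since
\begin{equation}\label{eq:G}
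\bR(\bP,\bQ)=\sum_{i,j}p_{ij}\bG_{ij},\qquad
\bG_{ij}:=(\bI-\bPi)(\bx_i\be_j^\top+\be_j\bx_i^\top)\bQ.
\end{equation}
The next update of $\bQ$ can turn this new gradient into a gain. Fix an upper bound $\beta^*$ on the step sizes $\beta_k$, enlarged if necessary so that $\beta^*\ge\|\bX\|$. We weigh the two effects by the \emph{scores}
\[
s_{ij}=\theta\|\bG_{ij}\|_F^2-2p_{ij}y_{ij},\qquad
s(\bP,\bQ)=\max_{i,j}s_{ij},\qquad\text{where }\theta=\frac1{4\beta^*}.
\]
Algorithm \ref{alg:flip} flips an entry whose score is large enough. For $\eta=\infty$ it is exactly PALMe.

\begin{algorithm}[ht]
\caption{PALMe with sign flipping}\label{alg:flip}
\KwIn{$\bX$, $\bP^0\in\mB(n,d)$, $\bQ^{-1}=\bQ^0\in\St$, $\eta\in[0,\infty]$.}
\For{$k=0,1,2,\dots$}{
(\emph{sign step}) set $\bE^k=\bPi^k+\gamma_k(\bPi^k-\bPi^{k-1})$ and pick $\bP^{k+1}\in\sgn(\alpha_k\bP^k+\bX^\top\bE^k)$\;
(\emph{flip}) if $\bP^{k+1}=\bP^k$ and $s(\bP^k,\bQ^k)>\max\{\eta,\theta\|\bR(\bP^k,\bQ^k)\|_F^2\}$, negate one entry of $\bP^{k+1}$ with the largest score\;
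(\emph{basis step}) set $\bQ^{k+1}=\bU\bV^\top$, where $\bU\bm\Sigma\bV^\top$ is a thin SVD of $(\beta_k\bI+\bA(\bP^{k+1}))\bQ^k$\;
}
\end{algorithm}

Expanding \eqref{eq:G} gives
\begin{equation}\label{eq:Gnorm}
\|\bG_{ij}\|_F^2=\bar a_i^2c_j^2+a_i^2\bar c_j^2+2y_{ij}z_{ij},
\end{equation}
where
\[
a_i=\|\bQ^\top\bx_i\|,\quad \bar a_i=(\|\bx_i\|^2-a_i^2)^{1/2},\quad
c_j=\|\bQ^\top\be_j\|,\quad \bar c_j=(1-c_j^2)^{1/2},\quad
z_{ij}=\bx_i^\top(\bI-\bPi)\be_j.
\]
Hence all scores are available in $\mO(ndK)$ operations, and an iteration costs $\mO(ndK+dK^2)$, as for PALMe.

The threshold that we use is computed directly from the data:
\begin{equation}\label{eq:eta}
\eta_*=\frac{\theta^3r^4}{128d}\quad\text{if }K=1,\qquad
\eta_*=\min\Big\{\frac{\theta^3r^4}{128d},\ \frac{\theta r\mu}{8}\Big\}\quad\text{if }K\ge2.
\end{equation}
Thus $\eta_*>0$ if and only if $K=1$ or $\bX$ has no zero entries.

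While the signs stay fixed, the basis step is a shifted subspace iteration, which is slow if $\bA(\bP)$ has a small eigengap. Algorithm \ref{alg:restart} avoids this by restarting from an eigendecomposition.

\begin{algorithm}[ht]
\caption{Restarted PALMe with sign flipping}\label{alg:restart}
\KwIn{$\bX$, $\bQ_{\rm in}\in\St$, an integer $T\ge1$.}
pick $\bP\in\sgn(\bX^\top\bQ_{\rm in}\bQ_{\rm in}^\top)$\;
\For{round $=1,2,\dots$}{
let $\bQ$ hold orthonormal eigenvectors for the $K$ largest eigenvalues of $\bA(\bP)$\;
if $s(\bP,\bQ)\le\eta_*$, return $\bQ$\;
run $T$ iterations of Algorithm \ref{alg:flip} from $(\bP,\bQ)$ with $\eta=\eta_*$ and $\alpha_0>\|\bX\|$, and let $\bP$ be the last sign matrix\;
}
\end{algorithm}

We treat the symmetric eigendecomposition, like the SVD in PALMe, as an exact operation of cubic cost. It can be carried out in a subspace of dimension $\min\{d,2n+K\}$ that contains the ranges of $\bX$ and $\bP^\top$. For $T\le\lceil\min\{n,d\}/K\rceil$, a round therefore costs $\mO(nd\min\{n,d\})$, the cost of one ordinary PCA.

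\section{Convergence Analysis}\label{sec:conv}
Throughout this section, every run of Algorithm \ref{alg:flip} obeys the following assumption.

\begin{assu}\label{as:par}
For all $k\ge0$, we have $\alpha_k\ge0$, $0<\beta_k\le\beta^*$, and $\gamma_k\in[0,1]$. In addition, one of the following holds.\\
(A) There is $b>0$ such that $\beta_k\ge\|\bA(\bP^{k+1})\|+b$ and $12\gamma_k^2\|\bX\|^2\le b\alpha_k$ for all $k$.\\
(B) $\beta_k\equiv\beta$, and $\beta\ge4\|\bA(\bP^{k+1})\|$ for all $k$. In this case we put $b=3\beta/4$.
\end{assu}

Condition \eqref{eq:old} implies (A) with $b=3\beta_*/2$. Condition (B) does not couple $\gamma_k$ to $\alpha_k$, and it always holds for $\beta=\beta^*=8\sqrt{nd}\,\|\bX\|$.

\subsection{Sufficient Increase and Relative Error Properties}
Let $\bDel^k=\bQ^k-\bQ^{k-1}$, and let $u_k=F(\bP^k,\bQ^k)-F(\bP^k,\bQ^{k-1})$ be the gain of the latest basis step, so that $u_0=0$. Our potential function is
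\[
\Phi_k=F(\bP^k,\bQ^k)-\tfrac13u_k=\tfrac23F(\bP^k,\bQ^k)+\tfrac13F(\bP^k,\bQ^{k-1}).
\]
Clearly, $|\Phi_k|\le\bar f$ and $\Phi_k\le g(\bP^k)$. If iteration $k$ makes a flip, put $\omega_k=s(\bP^k,\bQ^k)/2$. Otherwise put $\omega_k=\alpha_kN_k$, where $N_k$ is the number of entries changed by the sign step.

\begin{lemma}\label{lem:inc}
For every $\eta\in[0,\infty]$ and $k\ge0$, the following hold:\\
(i) $u_{k+1}\ge b\|\bDel^{k+1}\|_F^2$.\\
(ii) $\Phi_{k+1}-\Phi_k\ge\frac17u_{k+1}+\omega_k$.\\
(iii) $\|\bR(\bP^{k+1},\bQ^{k+1})\|_F\le2\beta^*\|\bDel^{k+1}\|_F$.
\end{lemma}

The proof is in Appendix \ref{app:inc}. In \cite{ZWS}, the error caused by extrapolation is absorbed partly by the proximal term in $\bP$, which is why $\gamma_k$ is tied to $\alpha_k$. Under (B), the two neighboring basis steps absorb all of it.

\subsection{K\L\ Property}
Quadratic forms on $\St$ have Kurdyka--\L ojasiewicz (K\L) exponent $1/2$ \cite{LSW}. We need the following global form of a special case. Appendix \ref{app:KL} gives a short direct proof.

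\begin{lemma}\label{lem:KL}
There are a finite set $\mV\subset\R$ and a constant $C>0$ such that $\dist(F(\bP,\bQ),\mV)\le C\|\bR(\bP,\bQ)\|_F^2$ for all $\bP\in\mB(n,d)$ and $\bQ\in\St$.
\end{lemma}

The constant $C$ depends on eigengaps. It will play no role in the polynomial bound.

\subsection{Linear Convergence of Algorithm \ref{alg:flip} and Properties of Limit Points}
The next lemma, proved in Appendix \ref{app:margin}, links the scores to Problem \eqref{eq:prob}. It says that if no flip is worthwhile, then every entry of the projected data has the sign prescribed by $\bP$, with an explicit margin.

\begin{lemma}\label{lem:margin}
Let $\bP\in\mB(n,d)$ and $\bQ\in\St$ satisfy $s(\bP,\bQ)\le\eta_*$. Then the following hold:\\
(i) $p_{ij}y_{ij}\ge\eta_*$ for all $i,j$.\\
(ii) If $\bR(\bP,\bQ)=\bm0$, then $\bQ$ is strongly critical.\\
(iii) If $F(\bP,\bQ)=g(\bP)$, then
\begin{equation}\label{eq:locmax}
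f(\bQ')\le f(\bQ)\quad\text{for all }\bQ'\in\St\text{ with }\|\bPi'-\bPi\|\le\eta_*/\|\bX\|.
\end{equation}
\end{lemma}

\begin{thm}\label{thm:lin}
Let $\{(\bP^k,\bQ^k)\}$ be generated by Algorithm \ref{alg:flip} under Assumption \ref{as:par}.\\
(i) For every $\eta\in[0,\infty]$, the sequence $\{\bQ^k\}$ converges R-linearly to a point $\bQ^*$. For each accumulation point $\bP^*$ of $\{\bP^k\}$, the pair $(\bP^*,\bQ^*)$ is a limiting critical point of \eqref{eq:two}. If $\eta>0$ and $\inf_k\alpha_k>0$, then $\bP^k$ is eventually constant.\\
(ii) Let $\eta=\infty$. If $\liminf_k\alpha_k<|y^*_{ij}|$ for every nonzero $y^*_{ij}$, then $\bQ^*$ is critical. In particular, this is always the case when $\liminf_k\alpha_k=0$.\\
(iii) If $\eta\le\eta_*$ and $\inf_k\alpha_k>0$, then $\bQ^*$ is strongly critical.\\
(iv) In the setting of (iii), suppose that $K=1$ or that $\bX$ has no zero entries. Then $\bP^k$ is eventually constant. Suppose also that $\beta_k$ is a fixed function of $k$ and $\bP^0,\dots,\bP^{k+1}$, for instance a constant. Then, for all $\bQ^0$ outside a null set of the uniform measure on $\St$, the limit $\bQ^*$ is a local maximizer of Problem \eqref{eq:prob} and satisfies \eqref{eq:locmax}.
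\end{thm}

\begin{proof}
(i) By Lemma \ref{lem:inc}, $\Phi_k$ increases to a limit $\Phi^*$, and $\sum_k(u_{k+1}+\omega_k)<\infty$. The same lemma gives $\|\bR(\bP^k,\bQ^k)\|_F^2\le4(\beta^*)^2u_k/b$ for $k\ge1$, so $\bR(\bP^k,\bQ^k)\to\bm0$. Lemma \ref{lem:KL} then yields
\[
\dist(\Phi_k,\mV)\le C_1u_k,\qquad C_1:=\tfrac13+4C(\beta^*)^2/b.
\]
Hence $\Phi^*\in\mV$. As $\mV$ is finite, $\Phi^*$ is its closest point to $\Phi_k$ for all large $k$. For these $k$, the gap $\epsilon_k=\Phi^*-\Phi_k$ satisfies
\[
\epsilon_k\le C_1u_k\le7C_1(\epsilon_{k-1}-\epsilon_k),
\]
so it decays geometrically. Since $b\|\bDel^k\|_F^2\le7\epsilon_{k-1}$, the sequence $\{\bQ^k\}$ converges R-linearly. By continuity, $\bR(\bP^*,\bQ^*)=\bm0$. Finally, every change of $\bP^k$ has $\omega_k\ge\min\{\inf_l\alpha_l,\eta/2\}$. If this number is positive, there are only finitely many changes.

(ii) The sign step gives $p_{ij}^{k+1}(\bX^\top\bE^k)_{ij}\ge-\alpha_k$. Pass to a subsequence along which $\alpha_k$ tends to its lower limit and $\bP^{k+1}$ equals a fixed $\bP^*$. Since $\bE^k\to\bPi^*$, we get $p^*_{ij}y^*_{ij}\ge-\liminf_k\alpha_k$. The hypothesis now forces $\bP^*\in\sgn(\bY^*)$, and (i) applies.

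(iii) Since $\omega_k\to0$, the sign step changes nothing for large $k$. For such $k$, either a flip occurs and $s(\bP^k,\bQ^k)=2\omega_k$, or $s(\bP^k,\bQ^k)\le\max\{\eta,\theta\|\bR(\bP^k,\bQ^k)\|_F^2\}$. Therefore $s(\bP^*,\bQ^*)\le\eta\le\eta_*$ for each accumulation point $\bP^*$, and Lemma \ref{lem:margin}(ii) applies.

(iv) Now $\eta_*>0$. By Lemma \ref{lem:margin}(i), each accumulation point $\bP^*$ is the unique element of $\sgn(\bY^*)$, so $\bP^k$ is eventually constant. There are countably many eventually constant sequences in $\mB(n,d)$. Fix one, with $\bP^k=\bP^*$ for $k\ge k_0$. By Lemma \ref{lem:margin}(iii), it suffices to show that $F(\bP^*,\bQ^*)=g(\bP^*)$ for almost every $\bQ^0$ that produces this sequence. We use the classical analysis of subspace iteration.

The fixed sequence determines the positive definite matrices $\bM_k=\beta_k\bI+\bA(\bP^{k+1})$, and $\bQ^k$ has the same range as $\bM_{k-1}\cdots\bM_0\bQ^0$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\bA(\bP^*)$. Let $[\bU,\bV]$ be a corresponding orthonormal eigenbasis, where $\bU$ has $K$ columns. The map $\bm\Gamma\mapsto\det(\bU^\top\bM_{k_0-1}\cdots\bM_0\bm\Gamma)$ is a nonzero polynomial on $\R^{d\times K}$. A uniform $\bQ^0$ is obtained by orthonormalizing a Gaussian matrix, so this polynomial is nonzero at almost every $\bQ^0$.

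For such $\bQ^0$ and $k\ge k_0$, the range of $\bQ^k$ is that of $\bU+\bV\bZ_k$, where
\[
(\bZ_{k+1})_{lj}=\Big(1-\frac{\lambda_j-\lambda_{K+l}}{\beta_k+\lambda_j}\Big)(\bZ_k)_{lj}.
\]
The factor is positive and at most $1-(\lambda_j-\lambda_{K+l})/(2\beta^*)$, and it equals $1$ if $\lambda_j=\lambda_{K+l}$. Thus $\bZ_k$ converges to a matrix $\bZ$ whose $(l,j)$ entry vanishes unless $\lambda_j=\lambda_{K+l}$. The columns of $\bU+\bV\bZ$ are then independent eigenvectors for $\lambda_1,\dots,\lambda_K$, and they span the range of $\bQ^*$. Hence $F(\bP^*,\bQ^*)=g(\bP^*)$.
\end{proof}

Parts (i) and (ii) under (A) contain the result of \cite{ZWS} quoted in the introduction. Parts (iii) and (iv) impose no upper bound on $\alpha_k$.

\subsection{Finite Termination and Complexity of Algorithm \ref{alg:restart}}
We now replace the asymptotic rate by a bound on the total work.

\begin{thm}\label{thm:poly}
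Under Assumption \ref{as:par}, for every $\bX$ and $\bQ_{\rm in}$, Algorithm \ref{alg:restart} stops after finitely many rounds. It returns a strongly critical point $\bQ$ with $f(\bQ)\ge f(\bQ_{\rm in})$.

If $K=1$ or $\bX$ has no zero entries, then $\bQ$ is a local maximizer of Problem \eqref{eq:prob} satisfying \eqref{eq:locmax}, and the number of rounds is at most $1+2\bar f/\eta_*$. For $\beta^*=8\sqrt{nd}\,\|\bX\|$, this number is
\begin{equation}\label{eq:count}
\mO\Big(\sqrt K\,n^2d^3\frac{\|\bX\|^4}{r^4}+\sqrt K\,nd\,\frac{\|\bX\|^2}{r\mu}\Big),
\end{equation}
where the second term is absent if $K=1$.
\end{thm}

\begin{proof}
Consider a round that does not return, and let $\bP^+$ be the sign matrix it produces. Its inner run starts from a pair with
\[
\bR(\bP,\bQ)=\bm0,\qquad \Phi_0=g(\bP),\qquad s(\bP,\bQ)>\eta_*.
\]
Since $\bE^0=\bPi$ and $|y_{ij}|\le\|\bX\|<\alpha_0$, the first sign step changes nothing. The first iteration therefore makes a flip, and Lemma \ref{lem:inc} gives
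\[
g(\bP^+)\ge\Phi_T\ge\Phi_0+\omega_0>g(\bP)+\eta_*/2.
\]
No sign matrix can thus start two rounds, and the algorithm stops. Initially $g(\bP)\ge f(\bQ_{\rm in})\ge0$, and always $g\le\bar f$. If $\eta_*>0$, at most $2\bar f/\eta_*$ rounds fail to return.

At termination, $s(\bP,\bQ)\le\eta_*$, $\bR(\bP,\bQ)=\bm0$, and $f(\bQ)\ge F(\bP,\bQ)=g(\bP)\ge f(\bQ_{\rm in})$. Lemma \ref{lem:margin} gives the remaining properties of $\bQ$. Substituting $\theta=1/(32\sqrt{nd}\,\|\bX\|)$ into \eqref{eq:eta} yields \eqref{eq:count}.
\end{proof}

Let $\kappa=\max_{i,j}|\be_j^\top\bx_i|/\mu$. Since $\|\bX\|\le\sqrt{nd}\,\kappa\mu$ and $r\ge\sqrt d\,\mu$, the bound \eqref{eq:count} is $\mO(\sqrt Kn^4d^3\kappa^4)$. In particular, it is polynomial in $n$ and $d$ when the entries are nonzero integers of polynomial magnitude. For $K=1$, it is $\mO(n^4d^3\max_i\|\bx_i\|^4/r^4)$, and zero entries are allowed.

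\section{Hardness in the Presence of Zero Entries}\label{sec:hard}
For $K\ge2$, the local optimality in Theorem \ref{thm:poly} requires $\mu>0$. We now show that some such restriction is needed for any efficient method, unless $\mathrm P=\mathrm{NP}$.

\begin{thm}\label{thm:hard}
Consider instances with $K=d-1$, a rational $\bQ_{\rm in}\in\St$, and a centered integer matrix $\bX$ whose entries have polynomial magnitude and whose zeros all lie in one row. On these instances, the following tasks are NP-hard:\\
(i) to distinguish the case where $\bQ_{\rm in}$ is a global maximizer of $f$ from the case where it is not a local maximizer;\\
(ii) to find an exact local maximizer $\bQ$ with $f(\bQ)\ge f(\bQ_{\rm in})$.
\end{thm}

In (ii), the reduction only asks whether a fixed coordinate vector lies in the range of $\bQ$.

\begin{proof}
We reduce from unweighted {\sc Max-Cut}, which is NP-complete \cite{GJS}. We are given a graph with $m$ vertices and $N/2$ edges, and an integer $1\le c\le N/2$. The question is whether the maximum cut size $c^*$ is at least $c$. Let $\bC\in\R^{N\times m}$ have the two rows $\pm(\be_i-\be_j)^\top$ for each edge $\{i,j\}$. Each column of $\bC$ sums to zero, and the duality used in \cite{MKP} gives
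\begin{equation}\label{eq:cut}
\max_{\|\bm\zeta\|=1}\|\bC^\top\bm\zeta\|_1=\max_{\bm p\in\{\pm1\}^m}\|\bC\bm p\|=\sqrt{8c^*}.
\end{equation}

\emph{Construction.} Let $J$ be the least power of two exceeding $N$. Put $d=4J+1$, number the coordinates $0,\dots,4J$, and define
\[
W=\big\{\tfrac12(0,\bz,-\bz,\bz,-\bz):\bz\in\R^J\big\}.
\]
Choose the integers
\[
B=420JmNd^2,\qquad M=4BN,\qquad \Lambda=2B^2(2c-1)/(3J).
\]
The Sylvester--Hadamard matrix $\bH_4\otimes\bH_J$ has $3J$ columns $\bh$ with $(0,\bh)\perp W$. These vectors $(0,\bh)$ and $\be_0$ form an orthogonal basis of $W^\perp$. With $\bm1\in\R^d$ the all-ones vector, the samples are:
\begin{itemize}
\item[(a)] $\Lambda(1,\bh)$ and $\Lambda(-1,\bh)$ for each such $\bh$;
\item[(b)] $\ba_l=\bm1-2\be_l$ for $l=1,\dots,N$;
\item[(c)] $M(\bm1-\be_0)\pm\bm\xi_i$ for $i=1,\dots,m$, where $\bm\xi_i=B\sum_lC_{li}\ba_l=-2B\sum_lC_{li}\be_l$.
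\end{itemize}
Since $\|\bm\xi_i\|\le M/2$, zeros occur only in coordinate $0$. Appending the negatives of all samples centers the data and doubles $f$, so we may ignore centering.

Write $\bPi=\bI-\bw\bw^\top$ with $\|\bw\|=1$, and let $\psi(\bw)=\|\bPi\bX\|_1-\|\bX\|_1$. Put
\[
t=w_0,\qquad \varepsilon=\dist(\bw,W)\ge|t|,\qquad
\sigma=\langle\bw,\bm1-\be_0\rangle,\qquad \zeta_l=\langle\bw,\ba_l\rangle,
\]
and
\[
q=\sum_{\bh,\pm}\langle\bw,(\pm1,\bh)\rangle^2=6Jt^2+8J(\varepsilon^2-t^2)\ge6J\varepsilon^2.
\]
Call $\bw$ \emph{null} if $\bw\in W$ and $\bm\zeta=\bm0$. A null vector is orthogonal to all samples, so $\psi$ vanishes there. The element of $W$ with $\bz=\be_J$ is a rational null vector. Let $\bQ_{\rm in}$ be a rational orthonormal basis of its orthogonal complement, obtained from a Householder reflection.

\emph{The case $\varepsilon>1/(8\sqrt d)$.} For $\bx\in\{\pm1\}^d$, we have $\|\bPi\bx\|_1\le\sqrt d\,\|\bPi\bx\|\le d-\langle\bw,\bx\rangle^2/2$. The samples (a) thus contribute at most $-\Lambda q/2\le-B^2/(32d)$ to $\psi$. Any other sample $\bx$ contributes at most $\sqrt d\,\|\bx\|$, and these terms total at most $Nd+3mdM\le13mNdB$. As $B>416mNd^2$, we get $\psi(\bw)<0$.

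\emph{The case $\varepsilon\le1/(8\sqrt d)$.} Here $|w_j|\le5/8$ for all $j$. Also, $|\sigma|$, $|\langle\bw,\bm1\rangle|$, and all $|\langle\bw,(\pm1,\bh)\rangle|$ are at most $1/8$. It follows that $|w_j\zeta_l|\le\frac58\cdot\frac{11}8<1$. Projection therefore preserves the signs of the samples (a) and (b), which contribute $-\Lambda q-\|\bm\zeta\|^2$ to $\psi$.

The projections of the $i$th pair in (c) have total $\ell_1$-norm
\[
2\sum_j\max\big\{M|(\bPi(\bm1-\be_0))_j|,\ |(\bPi\bm\xi_i)_j|\big\}.
\]
For $j\ge1$, the maximum is $M(1-\sigma w_j)$, because this number exceeds $M/2\ge\|\bm\xi_i\|$. Adding the terms with $j=0$, we obtain
\begin{equation}\label{eq:psi}
\psi(\bw)=-\Lambda q-\|\bm\zeta\|^2-2mM\sigma^2+2|t|\sum_{i=1}^m\max\big\{M|\sigma|,\ B|(\bC^\top\bm\zeta)_i|\big\}.
\end{equation}
The two cases together show that $\bw$ is null whenever $\psi(\bw)\ge0$ and $t=0$.

\emph{Suppose that $c^*\le c-1$.} Bound each maximum in \eqref{eq:psi} by a sum, apply \eqref{eq:cut}, and maximize over $|\sigma|$ and $\|\bm\zeta\|$. For $\varepsilon\le1/(8\sqrt d)$, this gives
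\[
\psi(\bw)\le\big(-6J\Lambda+mM/2+8B^2c^*\big)t^2\le(-4B^2+2mNB)t^2\le-2B^2t^2.
\]
Hence $\bQ_{\rm in}$ is a global maximizer, and every $\bw$ with $\psi(\bw)\ge0$ has $t=0$.

\emph{Suppose that $c^*\ge c$.} Let $\bar{\bm\zeta}$ attain the first maximum in \eqref{eq:cut}. Choose $\bv\in\be_0+W$ with $\langle\bv,\ba_l\rangle=1-2v_l=B\sqrt{8c^*}\,\bar\zeta_l$ for all $l\le N$. For any null $\bw$ and all small $\tau\ne0$, formula \eqref{eq:psi} gives
\[
\psi\Big(\frac{\bw+\tau\bv}{\|\bw+\tau\bv\|}\Big)=\frac{\tau^2(8B^2c^*-6J\Lambda)}{\|\bw+\tau\bv\|^2}>0.
\]
So no null vector is a local maximizer. This proves (i). It also shows that every local maximizer with $\psi(\bw)\ge0$ has $t\ne0$.

Consequently, for any $\bQ$ as in (ii), the vector $\be_0$ lies in the range of $\bQ$ if and only if $c^*<c$. This proves (ii).
\end{proof}

\section{Conclusions}\label{sec:conc}
One inexpensive sign flip per iteration removes the limit-dependent step-size condition from the convergence theory of rotationally invariant L1-PCA. With restarts, it yields exact local maximizers of data without zero entries, in a number of steps polynomial in the dimensions and the dynamic range. With zero entries, the same task is NP-hard.

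Two questions remain. The bound \eqref{eq:count} is polynomial in $\kappa$ rather than in $\log\kappa$, and we do not know whether the latter is possible. Also, (B) admits the choices of $\alpha_k$ and $\gamma_k$ made in the experiments of \cite{ZWS}, but it still requires a large $\beta_k$. Convergence for small $\beta_k$ is not addressed here.

\appendices
\section{Proof of Lemma \ref{lem:inc}}\label{app:inc}
\begin{proof}
We begin with (i) and (iii). Put $L=\|\bA(\bP^{k+1})\|\le\beta_k-b$, $\bM=\beta_k\bI+\bA(\bP^{k+1})$, and $\bDel=\bDel^{k+1}$. The basis step gives
\[
\bM\bQ^k=\bQ^{k+1}\bH,\qquad \bH=(\bQ^{k\top}\bM^2\bQ^k)^{1/2}.
\]
The eigenvalues of $\bM$ and $\bH$ lie in $[\beta_k-L,\beta_k+L]$. The symmetric part of $(\bQ^{k+1})^\top\bDel$ is $\frac12\bDel^\top\bDel$, and $\|\bQ^{k+1}\|_F=\|\bQ^k\|_F$. Therefore
\begin{equation}\label{eq:gain}
u_{k+1}=\langle\bM\bQ^k,\bDel\rangle+\tfrac12\langle\bDel,\bM\bDel\rangle
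=\tfrac12\|\bDel\bH^{1/2}\|_F^2+\tfrac12\|\bM^{1/2}\bDel\|_F^2,
\end{equation}
which implies (i). Since $(\bI-\bPi^{k+1})\bM\bQ^k=\bm0$, we have $\bR(\bP^{k+1},\bQ^{k+1})=(\bI-\bPi^{k+1})\bM\bDel$, which implies (iii).

For (ii), let $\rho=\|\bR(\bP^{k+1},\bQ^k)\|_F$. From $\bR(\bP^{k+1},\bQ^k)=(\bI-\bPi^k)\bDel\bH$, we get
\[
\rho^2\le(\beta_k+L)\|\bDel\bH^{1/2}\|_F^2,\qquad \rho\le(\beta_k+L)\|\bDel\|_F.
\]
Inserting both bounds into \eqref{eq:gain} yields
\begin{equation}\label{eq:gain2}
u_{k+1}\ge\frac{\rho^2}{2(\beta_k+L)}+\frac{(\beta_k-L)\rho^2}{2(\beta_k+L)^2}
=\frac{\beta_k\rho^2}{(\beta_k+L)^2}\ge\theta\rho^2.
\end{equation}
Let $\ell_k=F(\bP^k,\bQ^k)-F(\bP^{k+1},\bQ^k)$. Then $\Phi_{k+1}-\Phi_k=\frac23u_{k+1}+\frac13u_k-\ell_k$. As $\frac23-\frac{25}{48}>\frac17$, it suffices to prove
\begin{equation}\label{eq:goal}
\ell_k+\omega_k\le\tfrac13u_k+\tfrac{25}{48}u_{k+1}.
\end{equation}
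We will use $u_k\ge b\|\bDel^k\|_F^2$, which also holds for $k=0$.

Suppose first that iteration $k$ flips the entry $(i,j)$, and put $s=s(\bP^k,\bQ^k)$. Then $\ell_k=\theta\|\bG_{ij}\|_F^2-s$. By \eqref{eq:G}, the flip test, and \eqref{eq:gain2},
\[
\theta\|\bG_{ij}\|_F^2=\tfrac\theta4\|\bR(\bP^k,\bQ^k)-\bR(\bP^{k+1},\bQ^k)\|_F^2
\le\tfrac\theta2\|\bR(\bP^k,\bQ^k)\|_F^2+\tfrac\theta2\rho^2\le\tfrac12s+\tfrac12u_{k+1}.
\]
Thus $\ell_k+\omega_k\le\frac12u_{k+1}$, and \eqref{eq:goal} holds.

Suppose next that there is no flip. Put $\bD=\bP^{k+1}-\bP^k$ and $\chi=\langle\bD,\bX^\top(\bPi^k-\bPi^{k-1})\rangle$. The sign step ensures $\langle\bD,\alpha_k\bP^k+\bX^\top\bE^k\rangle\ge0$. Since $\langle\bD,\bP^k\rangle=-2N_k$, this reads
\begin{equation}\label{eq:signstep}
\ell_k+2\omega_k\le\gamma_k\chi.
\end{equation}

Under (A), we use $\|\bD\|_F=2\sqrt{N_k}$ and $\|\bPi^k-\bPi^{k-1}\|_F\le2\|\bDel^k\|_F$ to obtain
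\[
\gamma_k\chi\le4\gamma_k\|\bX\|\sqrt{N_k}\,\|\bDel^k\|_F\le2\sqrt{\omega_ku_k/3}\le\omega_k+\tfrac13u_k.
\]
Together with \eqref{eq:signstep}, this gives \eqref{eq:goal}.

Under (B), we write $\chi=F(\bP^{k+1},\bQ^k)-F(\bP^{k+1},\bQ^{k-1})-u_k$. Apply \eqref{eq:taylor} at $\bQ^k$, and use $L\le\beta/4$ and $\frac43u_k\ge\beta\|\bDel^k\|_F^2$. This gives
\[
\chi-\tfrac13u_k\le\rho\|\bDel^k\|_F-\tfrac34\beta\|\bDel^k\|_F^2\le\frac{\rho^2}{3\beta}\le\tfrac{25}{48}u_{k+1},
\]
where the last step uses $u_{k+1}\ge16\rho^2/(25\beta)$ from \eqref{eq:gain2}. The right side of \eqref{eq:goal} is nonnegative and bounds $\chi$, so it also bounds $\gamma_k\chi$. Now \eqref{eq:goal} follows from \eqref{eq:signstep}.
\end{proof}

\section{Proof of Lemma \ref{lem:KL}}\label{app:KL}
\begin{proof}
As $\mB(n,d)$ is finite, it suffices to treat one $\bP$. If $\bA=\bA(\bP)$ is a multiple of $\bI$, then $F(\bP,\cdot)$ is constant and the claim is clear. Otherwise, let $\delta>0$ be the least distance between distinct eigenvalues of $\bA$. Let $\bS_l$ be the projectors onto its eigenspaces, and put $\bD=\sum_l\bS_l\bPi\bS_l$. Comparing the blocks $\bS_l(\cdot)\bS_{l'}$ shows that
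\[
\delta^2\|\bPi-\bD\|_F^2\le\|\bA\bPi-\bPi\bA\|_F^2=2\|\bR(\bP,\bQ)\|_F^2.
\]
The matrices $\bA$ and $\bD$ commute. Let $\lambda_j$ and $\nu_j\in[0,1]$ be their eigenvalues in a common eigenbasis. Then
\[
F(\bP,\bQ)=\tfrac12\sum_j\lambda_j\nu_j,\qquad
\sum_j\nu_j(1-\nu_j)=K-\|\bD\|_F^2=\|\bPi-\bD\|_F^2.
\]
Rounding $\nu_j$ to the nearer of $0$ and $1$ changes it by at most $2\nu_j(1-\nu_j)$. Hence $F(\bP,\bQ)$ lies within $2\delta^{-2}\|\bA\|\,\|\bR(\bP,\bQ)\|_F^2$ of the finite set $\{\frac12\sum_{j\in I}\lambda_j:I\subseteq\{1,\dots,d\}\}$.
\end{proof}

\section{Proof of Lemma \ref{lem:margin}}\label{app:margin}
\begin{proof}
(i) If $\eta_*=0$, the hypothesis reads
\begin{equation}\label{eq:zero}
2p_{ij}y_{ij}\ge\theta\|\bG_{ij}\|_F^2\quad\text{for all }i,j,
\end{equation}
and the claim follows.

Let $\eta_*>0$ and fix $i$. Since $\theta r\le\theta\|\bx_i\|\le1/4$, definition \eqref{eq:eta} gives
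\[
\eta_*\le\frac{\theta r^2}{2d},\qquad \eta_*\le\frac r2,\qquad\text{and, if }K\ge2,\quad\eta_*\le\frac\mu2.
\]
We first show that $\bx_i$ is not nearly orthogonal to the subspace. Sum \eqref{eq:Gnorm} over $j$, using $\sum_jc_j^2=K$ and $\sum_jy_{ij}z_{ij}=\bx_i^\top\bPi(\bI-\bPi)\bx_i=0$. This gives
\[
\sum_j\|\bG_{ij}\|_F^2=K\bar a_i^2+(d-K)a_i^2\ge r^2.
\]
As $\sum_j|y_{ij}|\le\sqrt d\,a_i$, we find
\[
\theta r^2-2\sqrt d\,a_i\le\sum_js_{ij}\le d\eta_*\le\tfrac12\theta r^2,
\]
and hence
\begin{equation}\label{eq:a}
a_i\ge\frac{\theta r^2}{4\sqrt d}.
\end{equation}

Now suppose that $p_{ij}y_{ij}<\eta_*$ for some $j$. Then $s_{ij}\le\eta_*$ implies both $|y_{ij}|<\eta_*$ and $\theta\|\bG_{ij}\|_F^2<3\eta_*$. Moreover, $2\theta|y_{ij}z_{ij}|\le2\theta\|\bx_i\|\eta_*\le\eta_*/2$. By \eqref{eq:Gnorm}, the quantity $\Omega=\bar a_i^2c_j^2+a_i^2\bar c_j^2$ therefore satisfies
\begin{equation}\label{eq:Omega}
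\theta\Omega<4\eta_*.
\end{equation}
If $\bar c_j^2\ge1/2$ or $\bar a_i\ge a_i$, then $\Omega\ge a_i^2/2$. By \eqref{eq:a}, this gives $\theta\Omega\ge\theta^3r^4/(32d)\ge4\eta_*$, contrary to \eqref{eq:Omega}.

Hence $c_j^2>1/2$ and $a_i^2>\|\bx_i\|^2/2$, so that $a_ic_j>r/2$. If $K=1$, then $|y_{ij}|=a_ic_j>\eta_*$, a contradiction. If $K\ge2$, then
\[
\bar a_i\bar c_j\ge|z_{ij}|=|\be_j^\top\bx_i-y_{ij}|\ge\mu/2.
\]
Thus $\theta\Omega\ge2\theta a_ic_j\bar a_i\bar c_j\ge\theta r\mu/2\ge4\eta_*$, again contrary to \eqref{eq:Omega}. This proves (i).

(ii) By (i), $\bP\in\sgn(\bY)$. If $\eta_*>0$, this set has no other element. If $\eta_*=0$, its elements differ only in entries with $y_{ij}=0$, and \eqref{eq:zero} gives $\bG_{ij}=\bm0$ for those entries. In both cases, \eqref{eq:G} shows that $\bR(\bP',\bQ)=\bR(\bP,\bQ)=\bm0$ for all $\bP'\in\sgn(\bY)$.

(iii) For $\bQ'$ as in \eqref{eq:locmax}, we have $|y'_{ij}-y_{ij}|\le\eta_*$, so $\bP\in\sgn(\bY')$ by (i). Therefore
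\[
f(\bQ')=F(\bP,\bQ')\le g(\bP)=F(\bP,\bQ)=f(\bQ).\qedhere
\]
\end{proof}
\end{document}
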